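# Robust Valuated Matroid Intersections

Claude

*Autonomous unpublished manuscript*

**Abstract**

An ordering of a feasible set is α-robust for a set function if, for every p, its first p elements have at least α times the best value attainable with at most p elements. Fujita, Kobayashi and Makino proved that weighted matroid intersection admits a $1/\sqrt2$-robust solution, and Kakimura and Makino obtained $1/\sqrt\mu$ for μ-extendible systems. Both results require a linear objective.

We prove that valuated matroid intersection, that is, the sum of two M♮-concave set functions vanishing on the empty set, also admits a $1/\sqrt2$-robust ordering. More generally, we obtain $1/\sqrt\mu$ for μ ≥ 2 when a sum of such functions is maximized over a ν-extendible system and each element occurs in at most μ − ν nonlinear summands. These constants are best possible, and the known bound for the k-th power algorithm extends to every k > 1. For two summands given by value oracles, a $(1/\sqrt2-\epsilon)$-robust ordering can be computed in time polynomial in the input size and 1/ε. If the values are integers, the exact constant is reached in pseudo-polynomial time.

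## 1 Introduction

Let E be a set of n elements, and let $f:2^E\to\mathbb R\cup\{-\infty\}$ satisfy $f(\emptyset)=0$. A set is *feasible* if its value is finite. Put $\mathrm{opt}_p=\max\{f(S):|S|\le p\}$. An ordering $e_1,\dots,e_q$ of a feasible set is *α-robust* if

$$f(\{e_1,\dots,e_{\min\{p,q\}}\})\ge\alpha\cdot\mathrm{opt}_p\qquad(p=1,\dots,n).$$

When f is a nonnegative weight function w on an independence system, it is best to list a set by decreasing weight, and we recover the robustness of Hassin and Rubinstein [6]. They proved that a matching maximizing $w^k$ is $\min\{2^{1/k-1},2^{-1/k}\}$-robust. The choice k = 2 gives the optimal constant $1/\sqrt2$. Fujita, Kobayashi and Makino [5] established the same bound for matroid intersection. Kakimura and Makino [7] then obtained the optimal constant $1/\sqrt\mu$ for the μ-extendible systems of Mestre [9]. In a different model, where the solution is random and its value is measured in expectation, Matuschke, Skutella and Soto [8] achieved $1/\ln4$ for matchings and matroid intersection.

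All these results concern linear objectives. Among nonlinear ones, an unconstrained monotone submodular function has a $(1-1/e)$-robust greedy ordering [14]. Smaller constants are known for wider classes under the name of incremental maximization [1].

In this paper, we remove the linearity assumption from the theorems of [5] and [7] without changing their constants. Our main case is $f=f_1+f_2$ with $f_1$ and $f_2$ M♮-concave. This is the independent-set form of Murota's valuated matroid intersection problem [10]. The class of M♮-concave functions [12], which grew out of valuated matroids [2], contains weighted matroids and all gross-substitutes valuations [4]. We show that f has a $1/\sqrt2$-robust ordering. Monotonicity is not required.

For example, suppose that hubs are opened one at a time. Each open hub must be assigned its own supplier and its own customer, each assignment earns a profit, and assignments can be revised as more hubs open. The total profit is a sum of two M♮-concave functions of the set of open hubs. Applying [7] to the supplier–hub–customer triples gives $1/\sqrt3$, whereas our theorem gives $1/\sqrt2$. The constant $1/\sqrt2$ also holds for the edges of an arbitrary graph in which every vertex has a gross-substitutes valuation on its incident edges.

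In this setting an element has no fixed weight to raise to a power. We instead maximize the k-norm over the nonnegative linear lower bounds of f, which for linear f is exactly the algorithm of [6]. As in [7], the analysis exchanges up to μ elements for one. The new difficulty is that inserting one element can lower the marginal values of many others, and can do so differently in each summand. We control this by keeping one summand at a time and replacing the others by their marginal vectors, in the sense of Edmonds [3].

The proof is constructive. For two summands it gives a $(1/\sqrt2-\epsilon)$-robust ordering in time polynomial in the input size and 1/ε. We do not obtain the exact constant in polynomial time, as [5] does in the linear case.

Section 2 collects definitions and elementary facts. Section 3 proves the existence theorem, Section 4 gives the algorithm, and Section 5 lists open questions.

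## 2 Preliminaries

We write $t_+=\max\{t,0\}$, and $z(T)=\sum_{e\in T}z(e)$ for a vector z. For a feasible set A, the *contraction* of a function g is $g(T\mid A)=g(A\cup T)-g(A)$, defined for T disjoint from A. All set functions below vanish on the empty set.

A function $h:2^U\to\mathbb R\cup\{-\infty\}$ is *M♮-concave* if, for all feasible S, T and all $a\in S\setminus T$,

$$h(S)+h(T)\le\max\Big\{h(S-a)+h(T+a),\ \max_{r\in T\setminus S}\big(h(S-a+r)+h(T+a-r)\big)\Big\}.\tag{1}$$

This property is preserved by restriction, by contraction, by adding a linear function, and by adding elements on which h does not depend. The function equal to 0 on the independent sets of a matroid and to −∞ elsewhere is M♮-concave. We use the following known consequence of (1).

**Theorem 2.1** (Murota and Shioura [12, 13]). *If h is M♮-concave and B, C are feasible with $|B|<|C|$, then some $t\in C\setminus B$ satisfies $h(B+t)+h(C-t)\ge h(B)+h(C)$.*

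An independence system $(E,\mathcal I)$ is *ν-extendible* if, for all $S,T\in\mathcal I$ and $a\in T\setminus S$, there is $Z\subseteq S\setminus T$ with $|Z|\le\nu$ and $(S\setminus Z)+a\in\mathcal I$. The system $2^E$ is 0-extendible.

For an integer μ, we say that f has *order μ* if it is −∞ outside a ν-extendible system $\mathcal I$ and

$$f(S)=w(S)+\sum_s f_s(S\cap E_s)\qquad(S\in\mathcal I).$$

Here $0\le\nu\le\mu$, $w\in\mathbb R^E$, each $f_s$ is M♮-concave on $E_s\subseteq E$, and every element lies in at most μ − ν of the sets $E_s$. We call the $f_s$ the *summands* and abbreviate $f_s(S\cap E_s)$ to $f_s(S)$. We assume that there is at least one summand, adding one with $E_s=\emptyset$ if necessary. Contractions of f again have order μ.

Call g *locally submodular* if every subset of a feasible set is feasible and g is submodular on the subsets of each feasible set. Taking $T\subseteq S$ in (1) shows that M♮-concave functions are locally submodular. Hence so are functions of order μ.

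A *minorant* of g is a nonnegative vector z such that

$$z(T)\le g(T)\qquad\text{for all }T\subseteq\operatorname{supp}z.$$

Its support is feasible. Let $\mathrm{top}_i(z)$ be the sum of the i largest entries of z, padding with zeros when necessary. The *marginal vector* of an ordering $e_1,\dots,e_q$ of a feasible set assigns $g(e_i\mid\{e_1,\dots,e_{i-1}\})$ to $e_i$ and zero to all other elements.

**Lemma 2.2.** *Let g be locally submodular and let X be feasible.*

*(a) The marginal vector m of any ordering of X satisfies $m(T)\le g(T)$ for $T\subseteq X$, with equality on prefixes. In particular, $m_+$ is a minorant.*

*(b) If z is a minorant of g supported in X and $z'$ is a minorant of $g(\cdot\mid X)$, then $z+z'$ is a minorant of g.*

*(c) If g is M♮-concave, the greedy algorithm yields a minorant z supported in X with $\mathrm{top}_i(z)\ge g(T)$ for all $T\subseteq X$ and all $i\ge|T|$.*

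*Proof.* For (a), add the elements of T in the given order and use submodularity. For (b), let $T\subseteq\operatorname{supp}z$ and $T'\subseteq\operatorname{supp}z'$. Then $g(T\cup T')\ge g(T)+g(T'\mid X)\ge z(T)+z'(T')$.

For (c), order X by repeatedly adding an element of largest marginal value. Suppose that a prefix B is a best subset of X of its size. Apply Theorem 2.1 to B and a best subset C of size |B| + 1. Since $g(C-t)\le g(B)$, we get $g(B+t)\ge g(C)$. By induction every prefix is a best subset of its size, and we take $z=m_+$. □

Fix a real number k > 1, and put $N(z)=\sum_e z(e)^k$. We also need a standard majorization inequality.

**Lemma 2.3.** *Let $z,z'$ be nonnegative vectors with $\mathrm{top}_i(z')\ge\mathrm{top}_i(z)$ for all i, and let $x,x'$ be their nonincreasing rearrangements. Then $N(z')\ge N(z)$, with equality only if $x'=x$. For k = 2, we have $N(z')-N(z)\ge\sum_i(x'_i-x_i)^2$.*

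*Proof.* Summation by parts gives $\sum_i x_i^{k-1}(x'_i-x_i)\ge0$. Each difference $(x_i')^k-x_i^k-kx_i^{k-1}(x'_i-x_i)$ is nonnegative and vanishes only if $x'_i=x_i$. For k = 2 it equals $(x'_i-x_i)^2$. □

## 3 Robust Valuated Matroid Intersection

The minorants of f form a finite union of polytopes, so N attains a maximum on them. This section is devoted to the following theorem.

**Theorem 3.1.** *Let f have order μ ≥ 2, let k > 1, and let z be a minorant of f maximizing $\sum_e z(e)^k$. Then any ordering of $\operatorname{supp}z$ by nonincreasing z is $\min\{\mu^{1/k-1},\mu^{-1/k}\}$-robust.*

Taking k = 2 gives the next statement.

**Corollary 3.2.** *Every function of order μ ≥ 2 has a $1/\sqrt\mu$-robust ordering. In particular, the sum of two M♮-concave functions vanishing on the empty set has a $1/\sqrt2$-robust ordering.*

If f is a nonnegative weight function w on an independence system, the maximizers z are the restrictions of w to the independent sets maximizing $w^k$. Thus Theorem 3.1 contains the main theorem of [5] for k > 1, as well as the $1/\sqrt\mu$ bound of [7].

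The usual linear example shows that both statements are tight. Take μ elements of weight 1 and one element of weight λ ≥ 1 that conflicts with each of them. Each conflict is a matroid of rank one, so the order is μ. An ordering containing the special element has ratio at most λ/μ at p = μ. Any other ordering has ratio at most 1/λ at p = 1. Now take $\lambda=\mu^{1/k}$ for the theorem and $\lambda=\sqrt\mu$ for the corollary.

To prove Theorem 3.1, we compare z with minorants made of three parts: a prefix of z, the part of a competing set Y that survives the contraction of this prefix, and what remains of z after that. Section 3.1 constructs the second part and Section 3.2 the third. Section 3.3 combines the resulting inequalities.

### 3.1 Contracting an element

We show that the value which Y loses under a contraction can be recovered as additional entries of a minorant. We begin by contracting in one summand only.

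**Lemma 3.3.** *Let $Y\neq\emptyset$ and $a\notin Y$. Let h be M♮-concave on Y + a, with Y and {a} feasible, and let ψ be a finite submodular function on Y. On the subsets of Y, put*

$$g=h+\psi,\qquad g'=h(\cdot\mid a)+\psi.$$

*Choose $r\in Y$ maximizing $g'(Y-r)$. Then $u=g(Y)-g'(Y-r)$ is finite. Moreover, from any minorant $y'$ of $g'$ supported in Y − r, one can construct a minorant y of g with $N(y)\ge N(y')+u_+^k$.*

*Proof.* Let $T\subsetneq Y$ with h(T + a) finite. We claim that some $t\in Y\setminus T$ satisfies

$$h(T+t)+h(Y+a-t)\ge h(T+a)+h(Y).\tag{2}$$

Apply (1) to T + a, Y and a. This gives either (2) or $h(T)+h(Y+a)\ge h(T+a)+h(Y)$. In the latter case Y + a is feasible, and submodularity gives (2) for every $t\in Y\setminus T$. The case T = ∅ of (2) shows that u is finite.

Order Y − r by nonincreasing $y'$, and put r last. Let $T_i$ be the prefix of size i, and let ℓ be the marginal vector of ψ for this ordering. The function $\tilde g=h+\ell$ is M♮-concave on Y and is at most g. Let y be its minorant from Lemma 2.2(c). Then y is also a minorant of g.

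Let $0\le i\le|\operatorname{supp}y'|$. By submodularity,

$$\mathrm{top}_i(y)\ge\tilde g(T_i)=g(T_i)\ge g'(T_i)\ge\mathrm{top}_i(y').$$

Next, take t from (2) for $T=T_i$. We have $\ell(T_i)=\psi(T_i)$ and $\ell(t)=\ell(Y)-\ell(Y-t)\ge\psi(Y)-\psi(Y-t)$. Therefore

$$\mathrm{top}_{i+1}(y)\ge\tilde g(T_i+t)\ge g'(T_i)+g(Y)-g'(Y-t)\ge\mathrm{top}_i(y')+u,$$

where the last step uses the choice of r.

The inequalities $\mathrm{top}_i(y)\ge\mathrm{top}_i(y')$ and $\mathrm{top}_{i+1}(y)\ge\mathrm{top}_i(y')+u$ extend to larger i, because their right-hand sides no longer grow. Hence Lemma 2.3 applies to y and the vector obtained by appending $u_+$ to $y'$. □

**Lemma 3.4.** *Let f have order μ ≥ 2, and let Y and {a} be feasible. There are a set $Y'\subseteq Y\setminus\{a\}$ with $c=|Y\setminus Y'|\le\mu$ and real numbers $u_1,\dots,u_c$ such that*

$$f(Y)=f(Y'\mid a)+\sum_{t=1}^c u_t.$$

*Moreover, from any minorant $y'$ of $f(\cdot\mid a)$ supported in $Y'$, one can construct a minorant y of f supported in Y with $N(y)\ge N(y')+\sum_t(u_t)_+^k$.*

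*Proof.* If $a\in Y$, take $Y'=Y-a$ and $u_1=f(\{a\})$, and use Lemma 2.2(b).

Otherwise, choose $Z\subseteq Y$ with $|Z|\le\nu$ and $(Y\setminus Z)+a\in\mathcal I$. Delete the elements of Z one at a time. When r is deleted from the current set S, record $u=f(r\mid S-r)$. By Lemma 2.2(b), any minorant supported in S − r can be extended by the entry $u_+$ at r.

All subsequent sets lie in $(Y\setminus Z)+a$, so $\mathcal I$ plays no further role. For each s with $a\in E_s$ in turn, replace $f_s$ by $f_s(\cdot\mid a)$. If the current set is nonempty, apply Lemma 3.3 with $h=f_s$ and with ψ the sum of w and the other current summands. This deletes one element and records one number u. If the current set is empty, its value stays zero and nothing is recorded.

At most ν + (μ − ν) elements are deleted, and the final function is $f(\cdot\mid a)$. The recorded numbers add up to the total loss of value. Undoing the steps in reverse order transforms $y'$ into y. □

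### 3.2 Inserting a set

Let z be any minorant of f. Order its support $X=\{e_1,\dots,e_q\}$ so that $x_i=z(e_i)$ is nonincreasing, and put $I_i=\{e_1,\dots,e_i\}$. For i > q, put $x_i=0$ and $I_i=X$.

Let m and $m_s$ be the marginal vectors of f and $f_s$ for this ordering, so that $m=w+\sum_s m_s$ on X. Define

$$h_s(T)=f_s(T)+m(T)-m_s(T)\qquad(T\subseteq X).$$

This function is M♮-concave. By Lemma 2.2(a), it is at most f and agrees with f on every $I_i$. For Δ ≥ 0, call z *Δ-stable* if

$$h_s(T)\le\mathrm{top}_{|T|}(z)+\Delta\qquad\text{for all }s\text{ and all }T\subseteq X.$$

Only Δ = 0 is needed for Theorem 3.1. Positive Δ is used in Section 4. Let $z^s$ be the minorant of $h_s$ given by Lemma 2.2(c), which is also a minorant of f.

**Lemma 3.5.** *If $N(z^s)\le N(z)$ for all s, then z is 0-stable. If k = 2, γ > 0 and $N(z^s)\le N(z)+\gamma^2$ for all s, then z is nγ-stable.*

*Proof.* We have $\mathrm{top}_i(z^s)\ge h_s(I_i)=f(I_i)\ge\mathrm{top}_i(z)$. By Lemma 2.3, the sorted entries of $z^s$ and z coincide in the first case and differ by at most γ in the second. It remains to use $h_s(T)\le\mathrm{top}_{|T|}(z^s)$. □

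Suppose that z is Δ-stable. Then $0\le f(I_i)-\mathrm{top}_i(z)\le\Delta$ for every i. Also, $h_s(I_i)-h_s(I_i-t)\ge x_i-\Delta$ for $i\le q$ and $t\in I_i$. For such i and t it follows that

$$|m(t)-z(t)|\le\Delta,\qquad f_s(t\mid I_i-t)\ge m_s(t)-m(t)+x_i-\Delta.\tag{3}$$

For a threshold τ > 0, define

$$R(x)=x^k-\big(x-\mu(x-\tau)_+\big)_+^k\qquad(x\ge0).$$

Thus R(x) = 0 for x ≤ τ, and $x^k-\tau^k\le R(x)\le x^k$ for all x.

**Lemma 3.6.** *Let z be Δ-stable, let $0\le j\le q$, and let A be disjoint from $I_j$ with $I_j\cup A$ feasible. One can construct a minorant $z'$ of $f(\cdot\mid I_j\cup A)$ such that*

$$N(z')\ge\sum_{i>j}\big(x_i^k-R(x_i)\big)-\mu\tau^k|A|-2k\mu n\Delta x_1^{k-1}.$$

*Proof.* We first treat each summand separately. Fix s and put $a_s=|A\cap E_s|$. Let $v_1,\dots,v_L$ be the elements of $(X\setminus I_j)\cap E_s$ in their given order. We select distinct elements $t_l$, for $1\le l\le L-a_s$, as follows. Put

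$$B=\big((I_j\cup A)\cap E_s\big)\cup\{t_1,\dots,t_{l-1}\},\qquad C=(I_j\cap E_s)\cup\{v_1,\dots,v_{l+a_s}\}.$$

Both sets are feasible for $f_s$, by induction on l, and $|C|=|B|+1$. Theorem 2.1 gives $t_l\in C\setminus B$ with $f_s(t_l\mid B)\ge f_s(t_l\mid C-t_l)$. Define $\zeta_s(t_l)=z(v_{l+a_s})$, which is at most $z(t_l)$. Since C is the intersection of $E_s$ with the prefix ending at $v_{l+a_s}$, (3) gives

$$f_s(t_l\mid B)\ge m_s(t_l)-m(t_l)+\zeta_s(t_l)-\Delta.\tag{4}$$

Put $\zeta_s(v_l)=0$ if $v_l$ is never selected. The values of $\zeta_s$ are those of z on $v_1,\dots,v_L$, with the largest $\min\{a_s,L\}$ replaced by zeros. Hence the nonnegative numbers

$$\kappa_s(e)=\min\{z(e),\tau\}^k-\min\{\zeta_s(e),\tau\}^k\qquad\big(e\in(X\setminus I_j)\cap E_s\big)$$

have sum at most $a_s\tau^k$.

Repeated use of extendibility gives a set of at most $\nu|A\setminus X|$ elements of $X\setminus(I_j\cup A)$ whose deletion from $X\cup A$ leaves a member of $\mathcal I$. Let Z consist of this set together with the elements of $A\cap X$ that lie in no $E_s$. Each element of A contributes at most μ to $|Z|+\sum_s a_s$, so

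$$\tau^k|Z|+\sum_{s,e}\kappa_s(e)\le\mu\tau^k|A|.\tag{5}$$

We now combine the summands. For $e\in X\setminus(I_j\cup Z)$, define

$$\hat z(e)=\Big(z(e)-\sum_{s:\,e\in E_s}\big(z(e)-\zeta_s(e)\big)\Big)_+ .$$

Put $\hat z(e)=0$ elsewhere, and let $z'(e)=(\hat z(e)-2\mu\Delta)_+$.

An element of $\operatorname{supp}z'$ lies outside Z and was selected in every summand containing it. In particular, it is not in A. For $T\subseteq\operatorname{supp}z'$, we have $I_j\cup A\cup T\in\mathcal I$, and Lemma 2.2(a) with (4) gives

$$f(T\mid I_j\cup A)\ge\sum_{e\in T}\Big(m(e)-\sum_{s:\,e\in E_s}\big(m(e)-\zeta_s(e)+\Delta\big)\Big).$$

If e lies in d ≤ μ of the sets $E_s$, then by (3) its term is at least $\hat z(e)-(|d-1|+d)\Delta\ge z'(e)$. Thus $z'$ is a minorant of the contraction.

To estimate $N(z')$, fix $e\in X\setminus(I_j\cup Z)$ and write

$$x=z(e),\qquad\delta=(x-\tau)_+,\qquad d_s=\min\{x,\tau\}-\min\{\zeta_s(e),\tau\}.$$

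Then $d_s\ge0$ and $x-\zeta_s(e)\le\delta+d_s$. The function $D(t)=x^k-(x-t)_+^k$ is nondecreasing and concave. Summing over the indices s with $e\in E_s$, we obtain

$$x^k-\hat z(e)^k\le D\Big(\mu\delta+\sum_s d_s\Big)\le D(\mu\delta)+\sum_s\big(D(\delta+d_s)-D(\delta)\big)=R(x)+\sum_s\kappa_s(e).$$

For $e\in Z$, we use $z(e)^k\le R(z(e))+\tau^k$ instead. Add these inequalities and apply (5). Finally, passing from $\hat z$ to $z'$ lowers each k-th power by at most $2k\mu\Delta x_1^{k-1}$. □

### 3.3 Proof of Theorem 3.1

Put

$$\rho=\max\{\mu^{1/k},\mu^{1-1/k}\},\qquad\omega=\rho\mu^{1/k}=\max\{\mu^{2/k},\mu\},\qquad b=\mu^{1/k}\tau.$$

We have

$$\omega-1\ge\mu/k.\tag{6}$$

For k ≥ 2 this follows from μ − 1 ≥ μ/2. For k ≤ 2, Bernoulli's inequality gives $\mu^{2/k}-1\ge2(\mu-1)/k\ge\mu/k$.

**Lemma 3.7.** *If $0\le x\le\mu^{2/k}\tau$, then $R(x)\le kb^{k-1}\big(\rho\max\{x,\tau\}-b\big)$.*

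*Proof.* We allow any real μ ≥ 2. For x ≤ τ, the claim follows from ρτ ≥ b. Otherwise, scale so that τ = 1, and put d = μ(x − 1). The right-hand side is $k\mu(\rho x/b-1)$.

**Case 1: k ≤ 2.** Here ρ = b, so we must show that R(x) ≤ kd. If d ≤ x, the concavity of $t^{k-1}$ gives

$$R(x)=\int_{x-d}^x kt^{k-1}\,dt\le kd\,(x-d/2)^{k-1}\le kd,$$

because x − d/2 ≤ 1. If d > x, then $R(x)=x^k$ and $\mu/(\mu-1)<x\le\mu^{2/k}$. The convex function $x^k-k\mu(x-1)$ is nonpositive at the left endpoint by the preceding calculation, and at the right endpoint by (6). It is therefore nonpositive in between.

**Case 2: k > 2.** Put $\xi=x^{k/2}$ and $\mu'=k\mu/2$, so that $1<\xi\le\mu\le\mu'$. Convexity gives

$$(x-d)_+^{k/2}\ge\xi-\mu'x^{k/2-1}(x-1)\ge\xi-\mu'(\xi-1).$$

Applying Case 1 with exponent 2 and parameter $\mu'$, we get

$$R(x)\le\xi^2-\big(\xi-\mu'(\xi-1)\big)_+^2\le2\mu'(\xi-1)=k\mu(\xi-1).$$

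This suffices, since $\xi\le\mu^{1-2/k}x=\rho x/b$. □

**Proposition 3.8.** *Let z be a Δ-stable minorant of f, let Y be feasible with |Y| ≤ p, and let τ > 0 satisfy $\tau\ge x_{p+1}$. One can construct at most p + 1 minorants $z^{(j)}$ of f with the following property. If $N(z^{(j)})\le N(z)+\Gamma$ for all j, then*

$$f(Y)\le\rho\sum_{i=1}^p\max\{x_i,\tau\}+\frac{\Theta}{kb^{k-1}},\qquad\text{where }\ \Theta=\Gamma+2k\mu n\Delta x_1^{k-1}.$$

*Proof.* Let J be the number of indices i with $x_i>\mu^{2/k}\tau$. Then $J\le\min\{p,q\}$.

Put $Y_0=Y$. For j = 1, …, J, apply Lemma 3.4 to $f(\cdot\mid I_{j-1})$, the set $Y_{j-1}$ and the element $e_j$. This gives a set $Y_j$ and numbers $u_{j,1},\dots,u_{j,c_j}$, where $c_j=|Y_{j-1}|-|Y_j|\le\mu$. Put $c_{J+1}=|Y_J|$, and let the numbers $u_{J+1,t}$ be the marginal values of any ordering of $Y_J$ under $f(\cdot\mid I_J)$. Then

$$f(Y)=\sum_{j=1}^{J+1}\sum_{t=1}^{c_j}u_{j,t},\qquad\sum_{j=1}^{J+1}c_j=|Y|.$$

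The positive parts of the $u_{J+1,t}$ form a minorant $y^{(J)}$ of $f(\cdot\mid I_J)$. Going backwards with Lemma 3.4, we obtain minorants $y^{(j)}$ of $f(\cdot\mid I_j)$ supported in $Y_j$. With $Q_j=N(y^{(j)})$ and $Q_{J+1}=0$, they satisfy

$$Q_{j-1}-Q_j\ge\sum_t(u_{j,t})_+^k\qquad(1\le j\le J+1).\tag{7}$$

For 0 ≤ j ≤ J, let $z^{(j)}$ be the sum of three vectors: the restriction of z to $I_j$, the vector $y^{(j)}$, and the vector given by Lemma 3.6 for $A=Y_j$. Two applications of Lemma 2.2(b) show that $z^{(j)}$ is a minorant of f. The assumption on $N(z^{(j)})$ and Lemma 3.6 give

$$Q_j\le U_j:=b^k|Y_j|+\sum_{i>j}R(x_i)+\Theta.\tag{8}$$

Put $U_{J+1}=0$. Let $\beta_j=\mu^{-1/k}x_j$ for j ≤ J, let $\beta_{J+1}=b$, and let $\lambda_j=1/(k\beta_j^{k-1})$. The $\beta_j$ are nonincreasing, so the $\lambda_j$ are nondecreasing. Young's inequality gives $u\le(1-1/k)\beta_j+\lambda_ju_+^k$ for every real u. With (7), this yields

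$$f(Y)\le\sum_{j=1}^{J+1}\Big[\Big(1-\frac1k\Big)c_j\beta_j+\lambda_j(Q_{j-1}-Q_j)\Big].$$

After collecting terms, each of $Q_0,\dots,Q_J$ has a nonn eg ative coefficient. By (8), we may therefore replace every $Q_j$ by $U_j$. We bound the resulting brackets one at a time.

For j ≤ J, we have $U_{j-1}-U_j=c_jb^k+R(x_j)\le c_jb^k+\mu\beta_j^k$. Using $\beta_j\ge b$, $c_j\le\mu$ and (6), the j-th bracket is at most

$$\begin{aligned}
c_j\Big(\Big(1-\frac1k\Big)\beta_j+\frac bk\Big)+\frac{\mu\beta_j}{k}
&\le c_jb+\mu(\beta_j-b)+\frac{\mu b}{k}\\
&\le c_jb+\omega\beta_j-b\\
&=c_jb+\rho x_j-b.
\end{aligned}$$

Since $R(x_i)=0$ for i > p, Lemma 3.7 bounds the last bracket by

$$c_{J+1}b+\sum_{J<i\le p}\big(\rho\max\{x_i,\tau\}-b\big)+\frac{\Theta}{kb^{k-1}}.$$

When these bounds are added, the terms $c_jb$ and −b total $(|Y|-p)b\le0$. This proves the proposition. □

*Proof of Theorem 3.1.* A maximizer z is 0-stable by Lemma 3.5. Apply Proposition 3.8 with Δ = Γ = 0 and with Y attaining $\mathrm{opt}_p$. Letting τ decrease to $x_{p+1}$, we obtain

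$$\mathrm{opt}_p\le\rho\cdot\mathrm{top}_p(z)\le\rho f(I_p).$$

Since $1/\rho=\min\{\mu^{1/k-1},\mu^{-1/k}\}$, the theorem follows. □

## 4 Local Search Algorithm

The proof above compares z with only polynomially many other minorants, which suggests a local search. In this section k = 2, and the summands are given by value oracles. Running times count oracle calls and arithmetic operations.

**Theorem 4.1.** *Let f have order μ ≥ 2 with $\mathcal I=2^E$. Suppose that for each p we are given a set $O_p$ of size at most p with $f(O_p)=\mathrm{opt}_p$. For 0 < ε < 1, a $(1/\sqrt\mu-\epsilon)$-robust ordering can be computed deterministically in time polynomial in n, the number of summands and 1/ε.*

**Corollary 4.2.** *Let f be the sum of two M♮-concave functions vanishing on the empty set. A $(1/\sqrt2-\epsilon)$-robust ordering can be computed in time polynomial in n and 1/ε. If the two functions are integer-valued on their domains, a $1/\sqrt2$-robust ordering can be computed in time polynomial in n and $\mathrm{opt}_1$.*

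*Proof of Theorem 4.1.* Let $\Lambda=\mathrm{opt}_1$. If Λ = 0, then f ≤ 0 by submodularity, and the empty ordering suffices. Otherwise, put $\gamma=\epsilon^2\Lambda/(10n^3)$ and Δ = nγ, and run the following algorithm.

> **Step 1.** Set z = 0.
>
> **Step 2.** Compute the greedy minorants $z^s$ of Section 3.2. If one has $N(z^s)>N(z)+\gamma^2$, replace z by it and repeat Step 2.
>
> **Step 3.** For each p, compute the minorants $z^{(j)}$ of Proposition 3.8 with $Y=O_p$ and $\tau=\max\{x_{p+1},\epsilon\Lambda/(2n)\}$. If one has $N(z^{(j)})>N(z)+\gamma^2$, replace z by it and go to Step 2.
>
> **Step 4.** Output $\operatorname{supp}z$ in nonincreasing order of z.

Lemma 3.5 shows that z is Δ-stable whenever Step 3 is reached. The constructions of Section 3 take polynomial time, since each choice scans the elements once and no deletions for extendibility are needed. Every entry of a minorant is at most Λ. Hence z is replaced at most $n\Lambda^2/\gamma^2=100n^7/\epsilon^4$ times. For integer data and rational ε, all entries lie in $(\mathbb Z+\Delta\mathbb Z)\cap[0,\Lambda]$, so their encoding lengths are polynomial as well.

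At termination, Proposition 3.8 applies with $\Gamma=\gamma^2$. We have

$$\Theta\le\gamma^2+4\mu n^2\gamma\Lambda\le5\mu n^2\gamma\Lambda,\qquad 2b\ge\sqrt\mu\,\epsilon\Lambda/n.$$

Thus $\Theta/(2b)\le\sqrt\mu\,\epsilon\Lambda/2$. Also, $\sum_{i\le p}\max\{x_i,\tau\}\le\mathrm{top}_p(z)+\epsilon\Lambda/2$. Consequently,

$$\mathrm{opt}_p\le\sqrt\mu\,\big(f(I_p)+\epsilon\Lambda\big).\tag{9}$$

The theorem follows because $\Lambda\le\mathrm{opt}_p$. □

*Proof of Corollary 4.2.* Add p dummy elements that do not affect the values, and restrict both summands to sets of size exactly p. The results are valuated matroids [11]. Hence $O_p$ can be found in polynomial time by Murota's algorithm for maximizing the sum of two valuated matroids [10]. The first claim now follows from Theorem 4.1.

For the second claim, assume Λ ≥ 1 and take $\epsilon=1/(4n\Lambda^2)$. Suppose that $\mathrm{opt}_p>\sqrt2f(I_p)$. Both $\mathrm{opt}_p$ and $f(I_p)$ are nonnegative integers, and $\mathrm{opt}_p\le n\Lambda$. Therefore

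$$\mathrm{opt}_p-\sqrt2f(I_p)=\frac{\mathrm{opt}_p^2-2f(I_p)^2}{\mathrm{opt}_p+\sqrt2f(I_p)}\ge\frac1{2n\Lambda}>\sqrt2\,\epsilon\Lambda,$$

which contradicts (9). □

## 5 Concluding Remarks

The worst-case deterministic robustness of valuated matroid intersection is exactly $1/\sqrt2$, the same as for weighted bipartite matching. For functions of order μ ≥ 2 it is exactly $1/\sqrt\mu$ (Corollary 3.2 and the example following it).

Two questions remain. The first is whether the exact constant $1/\sqrt2$ can be attained in polynomial time for two M♮-concave summands. Our algorithm finds only an approximate local maximum of N, and we do not know the complexity of finding a global one. The second is whether randomization improves on $1/\sqrt2$ for valuated matroid intersection, as it does for linear weights [8].
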